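\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Spasm}{\mathrm{Spasm}}
\newcommand{\atp}{\mathrm{atp}}

\title{The Counting Power of Generalized Weisfeiler-Leman Is Undecidable:\\ A Group-Theoretic Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The patterns that a graph neural network can count give a fine measure of its expressive power. Zhou and Zhang introduced generalized folklore Weisfeiler-Leman (GFWL) algorithms as a design space in which these patterns should be computable by playing a Cops-Robber game. We prove that no method can compute them. There is \emph{one fixed} algorithm, obtained from 2-FWL by discarding messages according to node labels, for which it is undecidable whether a given labeled \emph{cycle} can be counted. A fixed two-dimensional GFWL algorithm on unlabeled graphs likewise has an undecidable set of countable patterns. Both results follow from an exact correspondence between countable patterns and the words that vanish in all finite quotients of an arbitrary finitely presented group. We also settle the questions on substructure counting that Zhou and Zhang left open. Their game is not monotone, subgraph counting power is undecidable, and their conjecture relating subgraph counts to homomorphism counts is false, although it holds for quantifier-free algorithms.
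\end{abstract}

\section{Introduction}

The expressive power of a graph neural network (GNN) is usually studied through an associated variant of the Weisfeiler-Leman (WL) algorithm. An informative description of such a variant is the set of query graphs $F$ for which its output on $G$ determines the number of homomorphisms from $F$ to $G$. For the $k$-dimensional folklore algorithm ($k$-FWL), these are the graphs of tree-width at most $k$ \cite{dvorak,dgr,neuen}. Several other architectures have descriptions by nested ear decompositions \cite{zhang}. In each of these cases one can tell, by inspecting $F$, whether it is countable.

Zhou and Zhang \cite{zz} asked for such a description in general. Their \emph{generalized folklore Weisfeiler-Leman (GFWL)} algorithms extend the design space of \cite{feng} and let the designer choose which tuples send messages. For choices that are closed under homomorphisms, they proposed that the countable graphs are those on which Cops win an associated Cops-Robber game. This would give a \emph{meta-algorithm} that evaluates any architecture in the design space. They also conjectured that such an algorithm counts the subgraphs isomorphic to $H$ exactly when it counts homomorphisms from all homomorphic images of $H$, and they identified monotonicity of the game as the missing step.

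This paper addresses the underlying question: \textbf{can the counting power of a given WL variant be determined at all?} The answer is negative, already for a fixed restriction of 2-FWL.

\paragraph{Main contributions.}
\begin{enumerate}
\item From any finitely presented group $\Gamma$ we construct a restriction of 2-FWL, and from any word $w$ a labeled cycle $C_w$. The algorithm counts $C_w$ if and only if $w$ is trivial in every finite quotient of $\Gamma$ (Theorem~\ref{thm:group}). Hence \textbf{one fixed polynomial-time GFWL algorithm has an undecidable set of countable patterns} (Theorem~\ref{thm:main}). This also holds on unlabeled graphs, under all hypotheses of \cite{zz}.
\item The main theorem of \cite{zz} is false as stated, and its game is not monotone (Proposition~\ref{prop:cops}). By undecidability, \textbf{no effectively solvable game and no effectively checkable decomposition can replace it}. No computable construction, such as that of Cai, F\"urer and Immerman \cite{cfi}, supplies a counterexample for every pattern that cannot be counted.
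\item Subgraph counting power is undecidable as well (Theorem~\ref{thm:sub}), and \textbf{the conjecture of \cite{zz} is false} (Theorem~\ref{thm:conj}). The counterexample rests on an argument that extracts homomorphism counts from a non-monotone strategy.
\end{enumerate}

\paragraph{Limitations.} Our algorithms are designed for the proofs. The results do not exclude simple descriptions for particular families, such as local $k$-FWL. As in \cite{zz,zhang}, refinement runs until the colors are stable. We do not treat a fixed number of rounds.

\section{Notations and definitions}

\subsection{Basic notations}

Graphs are finite, simple and undirected. We write $\mathcal V_G$ for the node set and $\mathcal N(x)$ for the neighborhood of $x$. In a \emph{labeled} graph each node $x$ has a label $\ell(x)$ from a finite set, and homomorphisms preserve labels. The isomorphism type $\atp(\mathbf v)$ of a tuple records the equalities, edges and labels among its entries. A \emph{core} is a graph all of whose endomorphisms are bijective.

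We write $\Hom(F,G)$ for the number of homomorphisms and $\Sub(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$. The set $\Spasm(F)$ consists of the quotients of $F$ by partitions into independent sets, up to isomorphism. We use two standard facts \cite{cdm}. The functions $\Hom(F,\cdot)$ are linearly independent for non-isomorphic $F$. The function $\Sub(F,\cdot)$ is a linear combination of the $\Hom(F',\cdot)$ with $F'\in\Spasm(F)$, and all coefficients are nonzero.

\subsection{GFWL algorithms}

We need only the instances of \cite{zz} that color all $k$-tuples, with $k\ge2$, and aggregate in one stage. Such an instance is given by isomorphism-equivariant sets $\mathcal F(G,\mathbf v)\subseteq\mathcal V_G^t$ for $\mathbf v\in\mathcal V_G^k$. It computes $W^{(0)}(\mathbf v)=\atp(\mathbf v)$ and
\[
W^{(T+1)}(\mathbf v)=\{\!\!\{\,\big(W^{(T)}(\mathbf v')\big)_{\mathbf v'}:\mathbf u\in\mathcal F(G,\mathbf v)\,\}\!\!\},
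\]
where $\mathbf v'$ runs through the $k$-term subsequences of $(\mathbf v,\mathbf u)$ in a fixed order. The members of this multiset are called \emph{messages}. We always require that $\mathcal F(G,\mathbf v)$ contain the \emph{idle tuple} $(v_k,\dots,v_k)$. Then each coloring refines the preceding one, and a message determines $\atp(\mathbf v,\mathbf u)$.

Write $G\equiv H$ if the multisets of colors of $G$ and $H$ agree in every round. The algorithm \emph{counts} $F$ if $G\equiv H$ implies $\Hom(F,G)=\Hom(F,H)$. It \emph{subgraph-counts} $F$ if the same holds for $\Sub$.

An instance is \emph{closed under homomorphisms} if $\varphi(\mathcal F(G,\mathbf v))\subseteq\mathcal F(H,\varphi(\mathbf v))$ for every homomorphism $\varphi:G\to H$. We call it \emph{quantifier-free} if $\mathbf u\in\mathcal F(G,\mathbf v)$ is defined by a disjunction of conjunctions of equalities and adjacencies among the entries of $(\mathbf v,\mathbf u)$, with no negations. Quantifier-free instances are closed under homomorphisms and run in polynomial time.

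\subsection{The Cops-Robber game}

For these instances, the game of \cite{zz} on a connected graph $F$ is as follows. Cops pebble a $k$-tuple $\mathbf v$, and Robber picks a component of the graph left after deleting the pebbled nodes. In each round, Cops also pebble some $\mathbf u\in\mathcal F(F,\mathbf v)$. Robber must pick a remaining component inside his current one, and loses if there is none. Cops then retain a $k$-term subsequence of $(\mathbf v,\mathbf u)$, and Robber receives the component containing his current one. A strategy is \emph{monotone} if this last step never enlarges Robber's component.

\section{Related works}

\paragraph{Comparisons with \cite{zz} and \cite{zhang}.}
Exact counting power has been established by combining monotone pursuit games with Cai-F\"urer-Immerman graphs \cite{neuen,zhang,afss,schindling}. The corresponding results on subgraph counts appear in \cite{neuen,lb,zhang,schindling}. All resulting pattern classes are decidable. The main theorem of \cite{zz} asserts, for every instance closed under homomorphisms, that $G\not\equiv H$ if and only if $\Hom(F,G)\ne\Hom(F,H)$ for some $F$ on which Cops win. The proof of the ``if'' direction assumes that Cops can keep Robber's component unchanged when they lift pebbles. Other pursuit games are known to lack this property \cite{adler}. Our results show that adding a monotonicity requirement to the game cannot yield the countable patterns either.

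\paragraph{Homomorphism indistinguishability.}
The graphs whose counts are determined by the counts from a class form its \emph{homomorphism distinguishing closure} \cite{roberson}; see \cite{seppelt,topology} for the general theory. For a finite set of Boolean conjunctive queries, this kind of determinacy is decidable \cite{kmo}. For some infinite classes, indistinguishability of two given graphs is undecidable \cite{bcgr,mr}. In our setting indistinguishability is decidable in polynomial time, and the undecidable problem is which counts it preserves. We know of no earlier WL variant with an undecidable set of countable patterns.

\paragraph{Sources of the techniques.}
We use a theorem of Slobodskoi \cite{slobodskoi} in the form given by Bridson and Wilton \cite{bw}. Encoding a presentation by pairs of words is Mihailova's construction \cite{mihailova}, and reducing a linear group modulo a prime is Mal'cev's argument \cite{malcev}. Our encoding of generators is motivated by the fact that products of positive definite matrices can be rotations \cite{ballantine}. Replacing labels by incomparable graphs is standard \cite{hn}. The projections in Appendix~\ref{app:conj} are the fractional isomorphisms familiar from \cite{dgr,grs}. Proposition~\ref{prop:qf} applies the product argument of \cite{cdm} and \cite[Lemma~6]{seppelt}.

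\section{Results}

\subsection{Masked folklore Weisfeiler-Leman algorithms}

\begin{definition}[Mask]
A \emph{mask} $\Delta$ is a set of \emph{rules} $\{a,b\}\to c$, where $a,b,c$ are distinct labels. The algorithm \emph{$\Delta$-FWL} is the instance on labeled graphs with $k=2$, $t=1$ and
\[
\mathcal F(G,(u,v))=\{v\}\cup\{x:(\{\ell(u),\ell(v)\}\to\ell(x))\in\Delta\}.
\]
\end{definition}

Thus $\Delta$-FWL is 2-FWL with some messages discarded according to labels.

To remove labels, fix for each label $a$ a connected, triangle-free, non-bipartite core $Z_a$, with no homomorphism $Z_a\to Z_b$ for $a\ne b$. Such graphs exist, and can therefore be found by search. Indeed, by \cite{erdos} there are connected graphs whose chromatic numbers (at least 3) and odd girths (at least 5) both increase strictly, and we take their cores.

For a labeled graph $K$, let $\Lambda K$ be the unlabeled graph obtained by joining each node $x$ to all nodes of a private copy of $Z_{\ell(x)}$. In an unlabeled graph $G$, an \emph{$a$-witness for $x$} is a tuple listing a homomorphism $Z_a\to G[\mathcal N(x)]$. Let $\omega_a(x)$ be the number of these witnesses.

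\begin{definition}[Unlabeled version]\label{def:unlabeled}
The instance $\Lambda\Delta$ has $k=2$. Its set $\mathcal F(G,(u,v))$ consists of the following tuples, padded to a common length $t$ by repeating the last entry:
\begin{itemize}
\item[(i)] the idle tuple;
\item[(ii)] every witness for $u$ and every witness for $v$;
\item[(iii)] a node $x$, followed by an $a$-witness for $u$, a $b$-witness for $v$ and a $c$-witness for $x$, whenever $\{a,b\}\to c$ is a rule.
\end{itemize}
\end{definition}

This instance is quantifier-free.

\subsection{Encoding a group in a mask}

Let $\Gamma=\langle S\mid\mathrm{Rel}\rangle$ be finitely presented, with $S\neq\varnothing$. After adding a generator $\bar s$ and a relator $s\bar s$ for each original generator $s$, we may write all relators and all elements as words in $S^*$. With $\varepsilon$ the empty word, put
\[
\mathcal P=\{(s,s):s\in S\}\cup\{(r,\varepsilon):r\in\mathrm{Rel}\}.
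\]
An \emph{instruction} is an element of $S\times\{1,2,3\}$. A \emph{tape} for the word $s_1\cdots s_m$ is a path on $3m+1$ nodes, called \emph{cells}, whose edges carry the instructions
\[
(s_1,1),(s_1,2),(s_1,3),\dots,(s_m,1),(s_m,2),(s_m,3)
\]
in this order.

\begin{definition}[The cycle $C_w$]
Take two paths $L_0,\dots,L_n$ and $R_0,\dots,R_n$, in which every node is its own label. Here $n=n'+3|S|+1$, and $n'$ is large enough for the following arrangement. For each $(p,p')\in\mathcal P$, reserve a subpath of $R_1,\dots,R_{n'}$ as a tape for $p$, and a subpath of $L_1,\dots,L_{n'}$ as a tape for $p'$. These tapes are disjoint and run in the direction of increasing index. Identify the indices $n'+1,\dots,n-1$ with the instructions, so that each instruction $e$ has nodes $L_e$ and $R_e$.

For $w\in S^*$, take a new tape for $w$, the \emph{input tape}. Label each of its cells by the pair of instructions on its incoming and outgoing edges, using a blank at the ends. With one more node, labeled $\star$, form the cycle
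\[
C_w:\qquad \star,\ \text{input tape},\ R_0,\dots,R_n,\ L_n,\dots,L_0,\ \star .
\]
\end{definition}

The set of possible labels is finite and independent of $w$. The labels $L_i$ are \emph{left} labels, and all others are \emph{right} labels. We describe most rules as \emph{moves} between pairs of a left and a right label. The move $(a,b)\to(a',b)$ stands for the rule $\{a,b\}\to a'$, and $(a,b)\to(a,b')$ stands for $\{a,b\}\to b'$. A pair that occurs in a move is a \emph{state}.

\begin{definition}[The mask $\Delta_\Gamma$]
The mask contains the \emph{path rules}
\[
\{L_i,L_j\}\to L_{j-1},\qquad\{R_i,R_j\}\to R_{j-1}\qquad(0\le i\le n',\ i+2\le j\le n)
\]
and the following moves, where input cells range over the input tapes of all words.
\begin{itemize}
\item \textbf{Input.} $(L_0,\star)\to(L_0,\tau)$ for a first input cell $\tau$, and $(L_0,\tau')\to(L_0,R_0)$ for a last input cell $\tau'$.
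\item \textbf{Reading.} If an edge with instruction $e$ leads from a right cell $\tau$ to the next cell $\tau'$, then
\[
(L_0,\tau)\to(L_e,\tau)\to(L_e,\tau')\to(L_0,\tau').
\]
The same holds for left tapes, with the sides exchanged.
\item \textbf{Round trips.} $(L_0,b)\to(L_n,b)\to(L_0,b)$ if $b$ is $R_0$ or a right cell. The same holds with the sides exchanged.
\item \textbf{Loops.} For $(p,p')\in\mathcal P$, let its right tape run from $\tau$ to $\tau'$ and its left tape from $\sigma$ to $\sigma'$. Then
\[
(L_0,R_0)\to(L_0,\tau),\qquad (L_0,\tau')\to(\sigma,\tau')\to(\sigma,R_n),\qquad(\sigma',R_0)\to(L_n,R_0).
\]
\item \textbf{Finish.} $(L_n,R_0)\to(L_n,R_n)$.
\end{itemize}
\end{definition}

Informally, two pebbles sweep the cycle from the edge $L_0\star$ to the edge $L_nR_n$. While one pebble reads a tape, the other is forced to make detours. The input tape thereby distorts the walk counts by an operator that represents $w$. The loops let the algorithm compensate for exactly those distortions that finite quotients of $\Gamma$ cannot detect.

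\subsection{Homomorphism counting power of GFWL algorithms}

\begin{theorem}\label{thm:group}
For every finitely presented group $\Gamma$ and every $w\in S^*$, the following statements are equivalent:\\
\textbf{(a).} $w$ is trivial in every finite quotient of $\Gamma$;\\
\textbf{(b).} $\Delta_\Gamma$-FWL counts $C_w$;\\
\textbf{(c).} $\Lambda\Delta_\Gamma$ counts $\Lambda C_w$.
\end{theorem}

The proof has two main parts, given in Appendices~\ref{app:positive} and~\ref{app:negative}. Appendix~\ref{app:unlabeled} transfers both to unlabeled graphs.

\begin{theorem}\label{thm:positive}
If $w$ is trivial in every finite quotient of $\Gamma$, then $\Delta_\Gamma$-FWL counts $C_w$.
\end{theorem}

\begin{theorem}\label{thm:negative}
If $w$ is nontrivial in some finite quotient of $\Gamma$, then there are labeled graphs $K,K'$, both admitting a homomorphism to $C_w$, such that $K\equiv K'$ under $\Delta_\Gamma$-FWL and $\Hom(C_w,K)\ne\Hom(C_w,K')$.
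\end{theorem}

By \cite[Theorem~2.1]{bw}, there is a finitely presented group for which the set of words that are nontrivial in some finite quotient is not recursive. Applying Theorem~\ref{thm:group} to this group gives our main result.

\begin{theorem}\label{thm:main}
There is a fixed mask $\Delta$ such that it is undecidable whether $\Delta$-FWL counts a given labeled cycle. There is a fixed quantifier-free GFWL instance with $k=2$ such that it is undecidable whether it counts a given connected unlabeled graph.
\end{theorem}

The patterns that these algorithms fail to count can be enumerated, by searching for a pair $G\equiv H$ with different counts. Two consequences follow. The countable patterns are not recursively enumerable, so they have no sound and complete system of checkable certificates. Also, the size of a smallest counterexample pair is not bounded by any computable function of the pattern.

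The game of \cite{zz} does not detect the distinction made by Theorem~\ref{thm:group}.

\begin{proposition}\label{prop:cops}
In the game for $\Lambda\Delta_\Gamma$, Cops win on $\Lambda C_w$ for every $w$. If $w$ is a single letter, they have no monotone winning strategy.
\end{proposition}

Thus $\Gamma=\langle s\mid s^2\rangle$ and $w=s$ already contradict the main theorem of \cite{zz}.

\subsection{Substructure counting power of GFWL algorithms}

\begin{theorem}\label{thm:sub}
Given a quantifier-free instance with $k=2$ and an unlabeled graph $F$, it is undecidable whether the instance subgraph-counts $F$.
\end{theorem}

Proposition~\ref{prop:cops} and Theorem~\ref{thm:sub} are proved in Appendix~\ref{app:unlabeled}. The next proposition shows that quantifier-free instances are otherwise well behaved. In particular, the unlabeled instance of Theorem~\ref{thm:main} has a homomorphism expressivity in the sense of \cite{zhang}.

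\begin{proposition}\label{prop:qf}
A quantifier-free instance subgraph-counts $F$ if and only if it counts every graph in $\Spasm(F)$. Moreover, $G\equiv H$ if and only if $\Hom(F,G)=\Hom(F,H)$ for all $F$ that it counts.
\end{proposition}

The conjecture of \cite{zz} extends the first statement to GFWL algorithms in general. It fails even under their closure hypothesis.

\begin{theorem}\label{thm:conj}
There are a polynomial-time instance with $k=2$, closed under homomorphisms, and an unlabeled graph $H$, such that the instance subgraph-counts $H$ but does not count homomorphisms from $H$ itself.
\end{theorem}

Both results are proved in Appendix~\ref{app:conj}.

\section{Future directions}

An automated analysis of counting power has to restrict the design space, and our proofs suggest two restrictions. First, several moves of $\Delta_\Gamma$ can be made in one direction only. We do not know whether counting power is decidable for masks that treat the three labels of a rule symmetrically. Lemma~\ref{lem:reversible} shows that reversible moves can make non-monotone strategies useful for counting. Second, the proof of Theorem~\ref{thm:positive} uses a number of rounds that grows with the input graphs. It remains possible that monotone strategies describe the patterns that a quantifier-free instance counts in a bounded number of rounds.

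\appendix

\section{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

Let $F(S)$ be the free group on $S$, and let $N$ be the normal closure of the relators.

\begin{lemma}\label{lem:malcev}
Suppose that $w$ is trivial in every finite quotient of $\Gamma$. For every representation $\rho:F(S)\to\mathrm{GL}_d(\mathbb Q)$, the matrix $\rho(w)^{-1}$ lies in the linear span of $\rho(N)$.
\end{lemma}

\begin{proof}
Otherwise some linear form $\lambda$ with integer coefficients vanishes on $\rho(N)$ but not on $\rho(w)^{-1}$. Choose a prime that divides neither the numerator of $\lambda(\rho(w)^{-1})$ nor any denominator in the matrices $\rho(s)^{\pm1}$. Let $\bar\rho$ be the reduction of $\rho$ modulo this prime. The reduced form shows that $\bar\rho(w)^{-1}\notin\bar\rho(N)$. So $w$ is nontrivial in the finite quotient $\bar\rho(F(S))/\bar\rho(N)$ of $\Gamma$, a contradiction.
\end{proof}

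\paragraph{Matrices known to the algorithm.}
For labels $a,b$, an \emph{$a\times b$ matrix} has rows indexed by the nodes labeled $a$ and columns indexed by the nodes labeled $b$. Such a matrix, defined for every input graph, is \emph{determined} if for some $T$ its $(u,v)$ entry is a function of $W^{(T)}(u,v)$.

Adjacency matrices are determined. The color of a pair $(v,v)$ depends only on $\ell(v)$, and rules are symmetric in their first two labels. By induction, $W^{(T)}(u,v)$ and $W^{(T)}(v,u)$ therefore determine each other, so transposes of determined matrices are determined. If $\{a,b\}\to c$ is a rule, the product of a determined $a\times c$ matrix and a determined $c\times b$ matrix is determined, since each entry is a sum over messages.

Suppose a move replaces $a$ by $a'$. If both lie on the path $L$, or both on $R$, let $X_{aa'}$ count the walks whose labels follow that path from $a$ to $a'$. Otherwise let $X_{aa'}$ be the adjacency matrix. In all cases $X_{a'a}=X_{aa'}^{\top}$, and the path rules show that $X_{aa'}$ is determined.

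A \emph{run} is a sequence of consecutive moves. For a run $\pi$ from $(a,b)$ to $(L_n,R_n)$, define an $a\times b$ matrix $Y_\pi$ as follows. For the empty run it is the $L_n\times R_n$ adjacency matrix $E$. Otherwise let $\pi'$ be $\pi$ without its first move, and put
\[
Y_\pi=X_{aa'}Y_{\pi'}\qquad\text{or}\qquad Y_\pi=Y_{\pi'}X_{bb'}^{\top},
\]
according to whether that move leads to $(a',b)$ or to $(a,b')$. Every $Y_\pi$ is determined.

Fix $G\equiv H$. From now on, form all matrices in the disjoint union of $G$ and $H$, so that they are block diagonal. For an $L_0\times\star$ matrix $Y$, let $\delta(Y)$ be the sum of its entries at edges of $G$, minus the sum of its entries at edges of $H$. Then
\begin{equation}\label{eq:delta}
\delta(Y_\pi)=0\qquad\text{for every run $\pi$ from $(L_0,\star)$ to $(L_n,R_n)$.}
\end{equation}
Let $Y_0=X_{L_0L_n}E\,X_{R_0R_n}^{\top}$, the matrix of the run $(L_0,R_0)\to(L_n,R_0)\to(L_n,R_n)$. Let $D$ be the $R_0\times\star$ matrix that counts walks backwards along the input tape for $w$. Since
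\[
\delta(Y_0D)=\Hom(C_w,G)-\Hom(C_w,H),
\]
it suffices to express $Y_0D$ as a linear combination of the matrices in \eqref{eq:delta}.

\paragraph{Two representations of the free group.}
For $j$ an instruction or $j=n$, put $P_j=X_{L_0L_j}X_{L_0L_j}^{\top}$. Let $U$ be the rational column space of $X_{L_0L_n}$, which is also that of $P_n$. Let $\Pi$ be the orthogonal projection onto $U$. As $P_n$ is symmetric, $\Pi$ is a rational polynomial in $P_n$ with zero constant term.

For an instruction $e$, the space $U$ lies in the column space of $X_{L_0L_e}$. Hence $y^{\top}P_ey=\|X_{L_0L_e}^{\top}y\|^2>0$ for nonzero $y\in U$, and $\Pi P_e\Pi$ is invertible on $U$. Thus
\[
\rho(s)=\Pi P_{(s,1)}\Pi P_{(s,2)}\Pi P_{(s,3)}\Pi
\]
defines a representation $\rho:F(S)\to\mathrm{GL}(U)$. We extend each $\rho(g)$ by zero on $U^\perp$. Define $P'_j$, $U'$ and $\rho'$ in the same way on the right side. View $L_0\times R_0$ matrices as tensors, with $(X\otimes X')Y=XYX'^{\top}$. Then $Y_0\in U\otimes U'$. If this space is zero, we are done.

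\paragraph{Canceling the input word.}
Prepending a closed run at $(L_0,R_0)$ acts on these tensors by an operator $X\otimes X'$. Let $\mathcal B$ be the linear span of these operators. It is an algebra with identity.

Let $(p,p')\in\mathcal P$ have instruction sequences $e_1,\dots,e_l$ and $e'_1,\dots,e'_{l'}$. Consider the closed run that reads its right tape and then its left tape, with any number of round trips at each cell. Its operator is
\[
\big(P_n^{m_0}P_{e_1}P_n^{m_1}\cdots P_{e_l}P_n^{m_l}\cdot P_n\big)\otimes
\big(P'_n\cdot (P'_n)^{m'_0}P'_{e'_1}(P'_n)^{m'_1}\cdots P'_{e'_{l'}}(P'_n)^{m'_{l'}}\big).
\]
The extra factor on each side comes from the pebble that travels from index $0$, through its tape, to index $n$ and back. The exponents are independent nonnegative integers. Taking linear combinations, we can replace each block of powers by the corresponding projection. Therefore $\rho(p)\otimes\rho'(p')\in\mathcal B$.

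These operators preserve $U\otimes U'$ and are invertible there. Their inverses on that space are polynomials in them. Hence the algebra they generate on $U\otimes U'$ contains $\rho(g)\otimes\rho'(g')$ for every $(g,g')$ in the subgroup of $F(S)\times F(S)$ generated by $\mathcal P$. This subgroup contains each $(g,g)(r,1)(g,g)^{-1}$, and so contains $N\times\{1\}$. Lemma~\ref{lem:malcev} now gives
\[
\rho(w)^{-1}Y_0\in\mathcal BY_0 .
\]
Finally, consider the runs from $(L_0,\star)$ to $(L_0,R_0)$ that read the input tape for $w$, with arbitrary round trips. As above, a linear combination of them acts by $Y\mapsto\rho(w)YD$. Applying it to $\rho(w)^{-1}Y_0$ gives $Y_0D$, as required. \qed

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

Let $\theta:\Gamma\to Q$ be a homomorphism to a finite group with $\theta(w)\ne1$. Enlarging $Q$ if necessary, assume $|Q|\ge3$. Color refinement can apply nonlinear functions to walk counts, so a linear counterexample would not suffice. We build graphs in which the color of a pair carries at most one bit beyond its position and its isomorphism type.

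\subsection{Registers}

Call a matrix \emph{regular} if it has constant row sums and constant column sums. Let $J$ denote an all-ones matrix. For regular matrices, write $M\approx M'$ if $M=cM'+dJ$ with $c>0$. This is an equivalence relation, compatible with products and transposes.

A \emph{register} on a finite set $A$ is a map $\alpha:A\to Q$ whose fibers have equal size. Its $A\times Q$ indicator matrix is denoted $[\alpha]$. A regular matrix $M$ \emph{carries} $\alpha$ to $\alpha'$ if $M[\alpha']\approx[\alpha]$. It then also carries $g\alpha$ to $g\alpha'$ for every $g\in Q$.

On $Q^{1+2|S|}$, name the coordinates $z$ and $z_s,z'_s$ for $s\in S$. Define a pair of maps $(\alpha_e,\alpha'_e)$ for each instruction $e$ by
\[
(z,z_s)\ \text{ for }e=(s,1),\qquad(z_s,z'_s)\ \text{ for }e=(s,2),\qquad(z'_s,\theta(s)z)\ \text{ for }e=(s,3).
\]
Let $A$ contain $3\,(1+|\{e:\alpha_e(x)=\alpha'_e(x)\}|)$ copies of each point $x\in Q^{1+2|S|}$.

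Under the uniform distribution on $Q^{1+2|S|}$, the event $\alpha_e=\alpha'_e$ is independent of any single coordinate. It is also independent of the pair of coordinates used by any other instruction, because it involves a coordinate outside that pair. Consequently all the maps above are registers on $A$, and
\begin{equation}\label{eq:correlation}
[\alpha_e]^{\top}[\alpha'_e]\approx I,
\end{equation}
with all entries on the left divisible by 3.

\begin{lemma}\label{lem:detour}
For each instruction $e$ there are a set $A_e$, a register $\zeta_e$ on $A_e$, and a regular $0/1$ matrix $B_e$ indexed by $A\times A_e$ and of rank $|A|$, such that $B_e$ carries $\alpha_e$ to $\zeta_e$, and $B_e^{\top}$ carries $\zeta_e$ to $\alpha'_e$.
\end{lemma}

\begin{proof}
For $g\in Q$, let $y_g\in\mathbb Q^A$ equal $2/3$ where $\alpha_e=g$, and $1/3$ elsewhere. By \eqref{eq:correlation}, there are integers $0<c_0<c_1<|A|/|Q|$, independent of $g$, such that $y_g$ sums to $c_1$ on the fiber $\alpha'_e=g$ and to $c_0$ on every other fiber of $\alpha'_e$.

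The vectors in $[0,1]^A$ with these fiber sums form a polytope whose vertices are all the $0/1$ vectors with these sums. The point $y_g$ lies in its relative interior. It is therefore a convex combination of all vertices, with positive rational coefficients. Let $d$ be a common denominator of these coefficients for all $g$. For each $g$, give $B_e$ a block of $d$ columns that lists the vertices with the corresponding multiplicities, and set $\zeta_e=g$ on that block. Then
\[
B_e[\zeta_e]=\tfrac d3([\alpha_e]+J),\qquad B_e^{\top}[\alpha'_e]=(c_1-c_0)[\zeta_e]+c_0J .
\]
These identities give regularity and both carrying properties.

Suppose a vector is orthogonal to all columns. For any two points in a fiber of $\alpha'_e$, there are two columns that differ only by exchanging these points. So the vector is constant on each fiber. Since $(c_1-c_0)I+c_0J$ is invertible, it is zero. Hence $B_e$ has rank $|A|$.
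\end{proof}

\subsection{The graphs}

For $j\le n'$ and for $j=n$, put $A_j=A$ and $B_j=I$. For each $j>n'+1$, choose $c,d>0$ so that
\[
E_j=c\,B_{j-1}^{\top}(B_{j-1}B_{j-1}^{\top})^{-1}B_j+dJ
\]
has nonnegative integer entries. This matrix is regular, and
\begin{equation}\label{eq:path}
B_{j-1}E_j\approx B_j .
\end{equation}
Let $\nu$ exceed all entries of the $E_j$.

For $h\in Q$ we define a graph $K_h$. It has one \emph{layer} of nodes for each node of $C_w$, with the label of that node. The layers of $L_j$ and $R_j$ are copies of $A_j\times\mathbb Z_\nu$. The other layers are copies of $A\times\mathbb Z_\nu$. We \emph{lift} registers and matrices to layers by ignoring the second coordinate. Only consecutive layers are joined, as follows.
\begin{itemize}
\item Along the path from $\star$ to $R_0$, each adjacency matrix is the lift of $I$.
\item Between indices $j-1$ and $j\le n'+1$, on either side, it is the lift of $B_j$.
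\item Between indices $j-1$ and $j>n'+1$, the nodes $(x,i)$ and $(y,i')$ are adjacent if $(i+i')\bmod\nu<E_j(x,y)$. Multiplying the lift of a matrix $M$ by this adjacency matrix gives the lift of $ME_j$.
\item A node $x$ in layer $L_n$ is adjacent to a node $y$ in layer $R_n$ if $z(x)=z(y)$.
\item A node $x$ in layer $L_0$ is adjacent to a node $y$ in layer $\star$ if $z(x)=h\,z(y)$.
\end{itemize}
All these adjacency matrices are regular, and only the last depends on $h$. Sending each layer to its node is a homomorphism $K_h\to C_w$.

An endomorphism of $C_w$ fixes $\star$ and all $L_i,R_i$. It maps the input tape to a walk of the same length from $\star$ to $R_0$ through input cells, so it is the identity. Thus a homomorphism $C_w\to K_h$ sends each node into its own layer. By \eqref{eq:path}, the matrix counting walks from layer $L_0$ through $L_n,R_n,R_0$ to layer $\star$ is $\approx[z][z]^{\top}$. The number $\Hom(C_w,K_h)$ is the sum of its entries at pairs with $z(x)=hz(y)$. Therefore
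\begin{equation}\label{eq:different}
\Hom(C_w,K_1)>\Hom(C_w,K_h)\qquad\text{for }h\ne1 .
\end{equation}

\subsection{Indistinguishability}

We now regard states as pairs of nodes of $C_w$. Input labels record both incident instructions, so every pair of nodes whose labels form a state occurs among the moves for $C_w$ itself.

To each state $(a,b)$ we assign registers $(\alpha,\beta)$ on its two layers, and the $0/1$ matrix $M_{ab}=[\alpha][\beta]^{\top}$. Its $(x,y)$ entry says whether $\alpha(x)=\beta(y)$. In particular, $(g\alpha,g\beta)$ gives the same matrix.

Consider a tape for $s_1\cdots s_m$, and its edge from $\tau$ to $\tau'$ with instruction $e$ belonging to the $i$-th letter. With $g=\theta(s_1\cdots s_{i-1})$, set
\[
\gamma_\tau=g\alpha_e,\qquad\gamma_{\tau\tau'}=g\zeta_e,\qquad\gamma_{\tau'}=g\alpha'_e .
\]
Consecutive edges agree on the register of their common cell. The first cell has register $z$, and the last has $\theta(s_1\cdots s_m)z$. For the empty word, give the only cell the register $z$.

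Each tape also has an \emph{offset} $o\in Q$. It is $\theta(w)$ for the input tape, $1$ for the right tape of $(p,p')\in\mathcal P$, and $\theta(p)$ for the left tape of $(p,p')$. The registers of the states are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
States & Registers\\
\hline
$(L_0,\star)$ & $(z,\theta(w)z)$\\
$(L_i,R_j)$ with $i,j\in\{0,n\}$ & $(z,z)$\\
$(L_0,\tau)$ and $(L_n,\tau)$, for a right cell $\tau$ & $(\gamma_\tau,oz)$\\
$(L_e,\tau)$ and $(L_e,\tau')$, for a right tape edge $\tau\tau'$ carrying $e$ & $(\gamma_{\tau\tau'},oz)$\\
$(\sigma,\tau')$ in the loop of $(p,p')$ & $(\theta(p)z,z)$\\
\hline
\end{tabular}
\end{center}
The third and fourth rows also apply to left tapes, with the sides exchanged.

Define $M_{ab}$ for the remaining pairs of distinct nodes as follows, always with $M_{ba}=M_{ab}^{\top}$. For consecutive nodes it is the adjacency matrix. For the pairs $(L_i,L_j)$ and $(R_i,R_j)$ of the path rules it is the lift of $B_j$. For all other pairs it is $J$. Note that $M_{L_nR_n}$ is an adjacency matrix too. All $M_{ab}$ are regular and independent of $h$.

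\begin{lemma}\label{lem:coherent}
If the labels of nodes $a,b,c$ of $C_w$ form a rule $\{\ell(a),\ell(b)\}\to\ell(c)$, then $M_{ac}M_{cb}$ is a linear combination of $M_{ab}$ and $J$.
\end{lemma}

\begin{proof}
For path rules this follows from the definition of the edges and \eqref{eq:path}.

Since input labels can repeat, a reading rule may replace an input cell by a cell other than its successor. That cell is not its predecessor, because instructions at distance two on a tape differ. So the two cells are non-adjacent, one factor is $J$, and the product is a multiple of $J$.

In all other cases the rule is one of the moves for $C_w$, say $(a,b)\to(c,b)$; right moves are symmetric. It suffices that the matrices of the two states be given by registers $(\alpha,\beta)$ and $(\alpha',\beta)$, where $M_{ac}$ carries $\alpha$ to $\alpha'$. Indeed, then $M_{ac}[\alpha'][\beta]^{\top}\approx[\alpha][\beta]^{\top}$.

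For the moves from index $0$ to an instruction and back, this is Lemma~\ref{lem:detour}. For every other move, $M_{ac}$ is the lift of $I$, and we need the two states to have the same matrix. The table assigns them the same registers, with two exceptions. The move leaving the input tape goes from $(\theta(w)z,\theta(w)z)$ to $(z,z)$. The move leaving the left tape of $(p,p')$ goes from $(\theta(p)z,\theta(p')z)$ to $(z,z)$. In both cases the matrices agree, because $\theta(p)=\theta(p')$ for all $(p,p')\in\mathcal P$.
\end{proof}

Let $x$ and $y$ lie in layers $a$ and $b$. We claim that $W^{(T)}(x,y)$ is a function, independent of $h$, of
\[
a,\quad b,\quad\atp(x,y),\quad\text{and, if }a\ne b,\quad M_{ab}(x,y).
\]
This is clear for $T=0$, and in the inductive step it is clear for the idle message. Consider the messages from nodes $x'$ in a layer $c$ permitted by a rule. Neither $\{a,c\}$ nor $\{b,c\}$ equals $\{L_0,\star\}$, because $\star$ occurs only in rules $\{L_0,\star\}\to\tau$. Hence $M_{ac}(x,x')$ and $M_{bc}(y,x')$ determine $\atp(x,x')$ and $\atp(y,x')$, and by induction the colors of these pairs. The number of $x'$ for which both entries are 1 is $(M_{ac}M_{cb})(x,y)$. By Lemma~\ref{lem:coherent}, it depends only on $M_{ab}(x,y)$. Regularity then gives the numbers of $x'$ for the other three combinations. This proves the claim.

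It remains to compare how often each description occurs. Only the pair of layers $L_0,\star$ depends on $h$. There, adjacency means $z(x)=hz(y)$, while $M_{L_0\star}(x,y)=1$ means $z(x)=\theta(w)z(y)$. For every $h\ne\theta(w)$, these two conditions are disjoint, and each holds for a fraction $1/|Q|$ of the pairs. Choose $h\notin\{1,\theta(w)\}$. Since also $1\ne\theta(w)$, we get $K_1\equiv K_h$. Together with \eqref{eq:different}, this proves the theorem. \qed

\section{Proofs for unlabeled graphs}\label{app:unlabeled}

In $\Lambda K$, call the nodes of $K$ \emph{original}. An original node is the \emph{owner} of itself and of its private copy of $Z_a$. The \emph{role} of a node consists of its owner's label and, if it is not original, the node of $Z_a$ that it copies.

Suppose $K$ is triangle-free. The neighborhood of a non-original node induces a star. The neighborhood of an original node induces its private copy together with isolated nodes. By the choice of the $Z_a$, we obtain:
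\begin{itemize}
\item[$(*)$] In $\Lambda K$, only the original nodes labeled $a$ have $a$-witnesses. These witnesses are the isomorphisms from $Z_a$ onto the node's private copy.
\end{itemize}
In particular, for every labeled graph $P$ we have $\Hom(\Lambda P,\Lambda K)=c_P\Hom(P,K)$, where $c_P>0$ is independent of $K$.

For an unlabeled graph $G$, let $G^\sharp$ have $\omega_a(x)$ nodes labeled $a$ above each node $x$. Two nodes are adjacent if the nodes below them are. Then $\Hom(\Lambda P,G)=\Hom(P,G^\sharp)$.

\begin{lemma}\label{lem:transfer}
Let $\Delta$ be a mask.\\
\textbf{(a).} If $G\equiv H$ under $\Lambda\Delta$, then $G^\sharp\equiv H^\sharp$ under $\Delta$-FWL. This remains true if further tuples are added to the sets $\mathcal F$ of $\Lambda\Delta$.\\
\textbf{(b).} If $K\equiv K'$ under $\Delta$-FWL and both are triangle-free, then $\Lambda K\equiv\Lambda K'$ under $\Lambda\Delta$.
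\end{lemma}

\begin{proof}
\textbf{(a).} A message shows, through its isomorphism type, which conditions of Definition~\ref{def:unlabeled} it satisfies. By the tuples (ii), $W^{(1)}(u,v)$ determines all $\omega_a(u)$ and $\omega_a(v)$. We show by induction that the round-$T$ color of a pair above $(u,v)$ is a function of its labels $a,b$, of whether its entries are equal, and of $W^{(T+1)}(u,v)$.

The case $T=0$ is clear. For a rule $\{a,b\}\to c$, the tuples (iii) list each node $x$ exactly $\omega_a(u)\omega_b(v)\omega_c(x)$ times, together with the colors of $(u,x)$ and $(v,x)$. Dividing by the known positive number $\omega_a(u)\omega_b(v)$ gives the multiplicities needed in $G^\sharp$. The new node in $G^\sharp$ differs from both old ones, since $c\notin\{a,b\}$. This completes the induction. The number of pairs of each kind above $(u,v)$ is also determined by $W^{(1)}(u,v)$, so (a) follows.

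\textbf{(b).} We prove two statements by simultaneous induction. The round-$T$ color of a pair of original nodes is a function of its round-$T$ color in $K$. The color of any other pair is a function of the two roles and of whether the owners coincide.

By $(*)$, tuples (iii) occur only for pairs $(u,v)$ of original nodes. They correspond to the non-idle messages of $\Delta$-FWL, together with choices of automorphisms of the private copies. Every pair in such a message is $(u,v)$, $(u,x)$, $(v,x)$, or a pair of the second kind whose description is fixed by those choices. Tuples (i) and (ii) add only pairs of the second kind and diagonal pairs. The color of a diagonal pair in $K$ depends only on its label. This proves both statements. The numbers of pairs of the second kind depend only on the numbers of nodes with each label, which agree in $K$ and $K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
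Theorems~\ref{thm:positive} and~\ref{thm:negative} give (a) $\Leftrightarrow$ (b). Lemma~\ref{lem:transfer}(a) gives (b) $\Rightarrow$ (c). If (a) fails, the graphs $K,K'$ of Theorem~\ref{thm:negative} are triangle-free, because they map to $C_w$. By Lemma~\ref{lem:transfer}(b) and $(*)$, the graphs $\Lambda K,\Lambda K'$ show that (c) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cops}]
Cops start at $(L_0,\star)$, read the input tape, and finish through $(L_0,R_0)$ and $(L_n,R_0)$. Each move uses a tuple (iii), which covers three nodes of the cycle and their private copies. After such a move, Robber can only hold an open arc of the cycle together with the copies attached to it.

If he chooses an arc that a pebble has just jumped over, Cops retain the two ends of that arc and shrink it by path rules until he loses. Otherwise he stays between the two retained pebbles, on the side of the edge $L_nR_n$. After the finishing move this arc is empty, so Cops win.

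In a monotone strategy, Cops must retain both ends of Robber's arc. They can reach a new original node only by a tuple (iii), which requires two pebbled original nodes. So a monotone winning strategy yields a triangulation of the polygon $C_w$ in which each triangle is the node set of a rule.

Let $w$ be a single letter, and let $e$ be the instruction on the first input edge $\tau_0\tau_1$. The triangle on the edge $L_0\star$ must be $\{L_0,\star,\tau_0\}$. The next triangle is $\{L_0,\tau_0,L_n\}$ or $\{L_0,\tau_0,L_e\}$. In the first case, no other rule contains $L_n$ and $\tau_0$. In the second case, the following triangle must be $\{L_e,\tau_0,\tau_1\}$. The only other triangle available on the chord $L_e\tau_1$ has third node $L_0$, which lies on the same side as $\tau_0$. Hence no triangulation exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Use the group from Theorem~\ref{thm:main}. Given $w$, give every node of $C_w$ its own label, and let $\Delta$ consist of the rules that $\Delta_\Gamma$ induces on these nodes. Appendices~\ref{app:positive} and~\ref{app:negative} apply unchanged: the first uses only runs within $C_w$, and the second treats every layer separately.

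By $(*)$, the graph $F=\Lambda C_w$ is now a core. Extend $\Lambda\Delta$, increasing $t$ as needed, by all tuples that list a homomorphism from some $F'\in\Spasm(F)\setminus\{F\}$. The new instance is quantifier-free, is computable from $w$, and counts each such $F'$.

If $w$ is trivial in all finite quotients, the instance also counts $F$, and hence subgraph-counts $F$. Otherwise take $K,K'$ from Theorem~\ref{thm:negative}. Both $\Lambda K$ and $\Lambda K'$ map to $F$. No $F'$ maps to either graph, since that would give a non-injective endomorphism of $F$. So the added tuples do not occur, and the two graphs remain indistinguishable. All homomorphisms from $F$ to them are injective, so their subgraph counts differ.
\end{proof}

\section{Proofs of Proposition~\ref{prop:qf} and Theorem~\ref{thm:conj}}\label{app:conj}

\begin{proof}[Proof of Proposition~\ref{prop:qf}]
A conjunction of equalities and adjacencies holds in the categorical product $G\times K$ exactly when it holds in both factors. Fix the $K$-coordinates of the tuples involved. Then membership in $\mathcal F(G\times K,\cdot)$ implies membership in $\mathcal F(G,\cdot)$, and depends only on the isomorphism type in $G$. By induction, the color of a tuple of $G\times K$ is a function of its $K$-coordinates and of the color of its $G$-coordinates. So $G\equiv H$ implies $G\times K\equiv H\times K$.

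Suppose $\equiv$ preserves a finite sum $\sum_Fc_F\Hom(F,\cdot)$ over non-isomorphic graphs. For $G\equiv H$ and all $K$ we get
\[
\sum_Fc_F\big(\Hom(F,G)-\Hom(F,H)\big)\Hom(F,K)=0 .
\]
By linear independence, the instance counts every $F$ with $c_F\ne0$. The first statement follows.

For the second, take the smallest algebra of functions of $(G,\mathbf v)$ that contains the constants and the equality and adjacency indicators, and is closed under forming
\[
\mathbf v\mapsto\sum_{\mathbf u\in\mathcal F(G,\mathbf v)}\ \prod_{i}f_i(\mathbf v'_i),
\]
where the $\mathbf v'_i$ are the $k$-term subsequences of $(\mathbf v,\mathbf u)$. For each member $f$, the total $\sum_{\mathbf v}f(\mathbf v)$ is preserved by $\equiv$. By inclusion-exclusion on the definition of $\mathcal F$, this total is a linear combination of homomorphism counts. For fixed $G$ and $H$, induction and polynomial interpolation show that the indicator of each color agrees on $G$ and $H$ with a member of the algebra. If $G\not\equiv H$, some total therefore differs. So does the count of one of its constituents, and the instance counts that constituent.
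\end{proof}

The rest of this appendix proves Theorem~\ref{thm:conj}. The idea is that the algorithm can count a certain cycle once it knows which pairs of nodes lie on copies of it. It receives this information only if the input has two distinct marked nodes. An injective copy of $H$ guarantees two such nodes, whereas a homomorphic copy does not.

\subsection{The construction}

Let $C$ be the 7-cycle $a_0a_1a_2a_3b_2b_1b_0$, with every node its own label. Define pairs $s_0,\dots,s_7$ as
\[
(a_0,b_0),\ (a_1,b_0),\ (a_2,b_0),\ (a_2,b_1),\ (a_1,b_1),\ (a_1,b_2),\ (a_2,b_2),\ (a_3,b_2).
\]
This is a sweep of $C$ with one backward step. To unfold it, take the 9-cycle $a_0x_1x_2x_3x_4a_3b_2b_1b_0$, where $x_1,x_3$ have label $a_1$ and $x_2,x_4$ have label $a_2$. Define $\tilde s_0,\dots,\tilde s_7$ as
\[
(a_0,b_0),\ (x_1,b_0),\ (x_2,b_0),\ (x_2,b_1),\ (x_3,b_1),\ (x_3,b_2),\ (x_4,b_2),\ (a_3,b_2).
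\]
For $1\le i\le6$, add a node with a new label $c_i$, adjacent to both entries of $\tilde s_i$. Call the result $\tilde C$.

Next we define two triangle-free labeled graphs $K_1,K_2$. Start with the hexagon on $\mathbb Z_6$, with even nodes labeled $a_1$ and odd nodes labeled $a_2$. For each even $r$ and each $d\in\{1,-1\}$, attach a copy of $\tilde C$, called a \emph{strand}, by identifying its path $x_1x_2x_3x_4$ with the walk
\[
(r,\ r+d,\ r,\ r+d)\ \text{ in }K_1,\qquad(r,\ r+d,\ r+2d,\ r+3d)\ \text{ in }K_2 .
\]
Add to each graph one isolated node with a new label $m$, and put $G_j=\Lambda K_j$. Let $M$ be the result of applying $\Lambda$ to a single node labeled $m$, and put
\[
H=\Lambda C\sqcup M\sqcup M .
\]

For an unlabeled graph $G$, let $\Omega_i(G)$ be the set of pairs $\varphi(s_i)$, where $\varphi:\Lambda C\to G$ is a homomorphism. Our instance has $k=2$, and $\mathcal F(G,(u,v))$ contains the following tuples:
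\begin{enumerate}
\item the idle tuple, and every witness for $u$ or for $v$;
\item the pair $\varphi(s_j)$, whenever $\varphi:\Lambda C\to G$ is a homomorphism, $\varphi(s_i)=(u,v)$ and $|i-j|=1$; likewise with $\Lambda\tilde C$, $\tilde s_i$ and $\tilde s_j$;
\item every tuple listing a homomorphism $M\sqcup M\to G$;
\item every tuple listing a homomorphism $H'\to G$, for those $H'\in\Spasm(H)$ that have no homomorphism to $G_1$;
\item for $0\le i\le7$ and nodes $y,y'$ such that $y=y'$ \emph{or} $(u,v)\in\Omega_i(G)$: eight entries, numbered $0,\dots,7$, that equal $y$ except for $y'$ in position $i$, followed by $m$-witnesses for $y$ and $y'$.
\end{enumerate}
Tuples of types 1--4 are prefixed by eight copies of $v$. All tuples are padded to a common length by repeating the last entry. Each condition is preserved by homomorphisms and can be checked in polynomial time.

\subsection{The instance does not count homomorphisms from $H$}

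A homomorphism from $C$ or $\tilde C$ to $K_j$ maps the path $a_0b_0b_1b_2a_3$ into a single strand. For $\tilde C$, the nodes $c_i$ then force it to be the map defining that strand. For $C$, it must send $a_1,a_2$ to the nodes $x_1,x_4$ of the strand. These are adjacent in $K_1$, and the resulting homomorphism sends each $s_i$ to the pair $\tilde s_i$ of the strand. They are non-adjacent in $K_2$. By $(*)$,
\[
\Hom(H,G_1)>0=\Hom(H,G_2).
\]

Call the pairs $\tilde s_i$ of the strands \emph{special}. Describe a pair of nodes of $G_j$ by its two roles, its isomorphism type, whether its owners coincide, and whether it is special. We check that the description of a pair determines, with multiplicities, the descriptions of the pairs in its messages.

For type 1 this follows from $(*)$. Tuples of type 2 occur only at special pairs. The labels of a special pair determine its index $i$, and its second entry determines its strand. So it has exactly one such tuple for each neighboring index. In that tuple one entry stays fixed and the other moves along an edge. The entries of $\tilde s_i$ are adjacent exactly when $i\in\{0,7\}$. These facts determine all descriptions in the message.

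There is only one node with an $m$-witness, so $y=y'$ in every tuple of type 5. Thus, apart from the prefix, the tuples of types 3 and 5 lie in the component $M$ and do not depend on $(u,v)$. Tuples of type 4 occur in neither graph.

By induction, colors are functions of descriptions. The graphs $K_1,K_2$ have equally many nodes of each label, equally many edges between any two labels, and six special pairs of each index. So each description occurs equally often in $G_1$ and $G_2$, and $G_1\equiv G_2$.

\subsection{The instance subgraph-counts $H$}

Let $G\equiv G'$. By type 1, the color of $(u,v)$ determines all $\omega_a(u)$ and $\omega_a(v)$. In particular, $G$ and $G'$ have equally many nodes with $\omega_m>0$. If there are fewer than two, then $\Sub(H,G)=\Sub(H,G')=0$.

Assume there are at least two. Then $(u,v)\in\Omega_i$ holds exactly when $(u,v)$ has a tuple whose first eight entries agree except for a different node in position $i$. So colors determine membership in each $\Omega_i$.

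\begin{lemma}\label{lem:reversible}
Under these assumptions, $\Hom(\Lambda C,G)=\Hom(\Lambda C,G')$.
\end{lemma}

\begin{proof}
Let $V_i$ be the space of real functions on $\Omega_i=\Omega_i(G)\sqcup\Omega_i(G')$. If $s_i=(a,b)$, give it the inner product in which $(x,y)$ has weight $\omega_a(x)\omega_b(y)$. Let $\Pi_i$ be the orthogonal projection onto the functions that are constant on the stable color classes, taken jointly in $G$ and $G'$.

The entries of $s_i$ cut $C$ into a \emph{lower} path through the edge $a_0b_0$ and an \emph{upper} path through $a_3b_2$. Let $f_i(x,y)$ and $g_i(x,y)$ count the homomorphisms of these two paths that send the ends to $x$ and $y$. Here an interior node with label $c$ and image $x'$ contributes the factor $\omega_c(x')$. A superscript $G$ or $G'$ denotes restriction to that graph, extended by zero. Then
\[
\langle f_i^G,g_i^G\rangle=\Hom(\Lambda C,G),
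\]
and likewise for $G'$. Also $f_0=1$ on $\Omega_0$, and $g_7=1$ on $\Omega_7$.

Let $|i-j|=1$, with the indices ordered so that the lower path of $s_j$ is one edge longer than that of $s_i$. Suppose the moving entry has label $c$ in $s_i$ and $c'$ in $s_j$. Call $\mathbf v\in\Omega_i$ and $\mathbf v'\in\Omega_j$ \emph{linked} if their fixed entries agree and their moving entries $x,x'$ are adjacent. Define $X:V_i\to V_j$, with adjoint $X^*$, by
\[
(Xf)(\mathbf v')=\sum_{\mathbf v\text{ linked to }\mathbf v'}\omega_c(x)f(\mathbf v),\qquad
(X^*g)(\mathbf v)=\sum_{\mathbf v'\text{ linked to }\mathbf v}\omega_{c'}(x')g(\mathbf v').
\]
Any lower path counted by $f_j(\mathbf v')$ combines with an upper path at $\mathbf v'$ to give a homomorphism from $\Lambda C$. It therefore passes through a pair of $\Omega_i$. This shows $f_j=Xf_i$, and symmetrically $g_i=X^*g_j$. Both identities hold separately in each graph.

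If $\mathbf v$ and $\mathbf v'$ are linked, a lower path at $\mathbf v$ and an upper path at $\mathbf v'$ combine to give a homomorphism from $\Lambda C$. So each pair is a tuple of type 2 for the other. Messages show which tuples are linked, and colors determine the weights. Hence both $X$ and $X^*$ preserve the property of being constant on stable color classes. It follows that $\Pi_jX=X\Pi_i$, and therefore
\[
\langle\Pi_jf_j^G,g_j^{G'}\rangle=\langle X\Pi_if_i^G,g_j^{G'}\rangle=\langle\Pi_if_i^G,g_i^{G'}\rangle .
\]
This equality does not depend on the direction in which the sweep passes between $s_i$ and $s_j$. So the inner product has the same value for all eight indices.

Each color class has constant weight and equally many pairs in $G$ and $G'$. Thus $\Pi_i$ maps the indicator of either graph to the constant $1/2$. At index 0 the common value is therefore $\frac12\Hom(\Lambda C,G')$. At index 7 it is $\langle f_7^G,\Pi_7g_7^{G'}\rangle=\frac12\Hom(\Lambda C,G)$.
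\end{proof}

Now let $H'\in\Spasm(H)$. If $H'$ has no homomorphism to $G_1$, the tuples of type 4 give $\Hom(H',G)=\Hom(H',G')$. Otherwise consider a composite $H\to H'\to G_1$. By $(*)$, it is injective on $\Lambda C$, and it sends $\Lambda C$ and $M\sqcup M$ into different components. Hence $H'=\Lambda C\sqcup M'$ for a quotient $M'$ of $M\sqcup M$. Lemma~\ref{lem:reversible} shows that the counts of $\Lambda C$ agree. The tuples of type 3, with their equality patterns, show that the counts of $M'$ agree. So again $\Hom(H',G)=\Hom(H',G')$.

All graphs in $\Spasm(H)$ thus have equal counts in $G$ and $G'$, and $\Sub(H,G)=\Sub(H,G')$. This completes the proof of Theorem~\ref{thm:conj}. \qed

\end{document}
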